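\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Sparse Federated Learning with Near-Optimal Communication Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) on a client-edge-cloud network is often limited by traffic, and an $\ell_1$ penalty on the global model is a common remedy. However, a sparse solution does not by itself give short messages. Its support is unknown, and the gradients stay dense at the optimum, even after averaging. We show how many bits the penalty can save on strongly convex problems with condition number $\kappa$. Let $s$ be the number of nonzeros of the solution, and let $k$ be the squared norm of the average gradient there divided by the squared penalty weight, a number between $s$ and the dimension $d$. We propose sparse federated learning with lazy smoothing (sFedLS), which reaches high accuracy in $\tilde O(\sqrt\kappa)$ rounds with $\tilde O(k+s\sqrt\kappa)$ bits per link in total, for arbitrarily heterogeneous clients. In particular, $\tilde O(d+s\sqrt\kappa)$ bits always suffice, whereas accelerated methods send $\tilde O(d\sqrt\kappa)$. Lower bounds for unrestricted randomized protocols show that both terms are necessary in high dimension, up to logarithmic factors. The results concern communication only: the local computation of sFedLS is exponential in $s$.
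\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) trains a model on data that never leave the clients~\cite{fedavg}. Its two standing difficulties are that the clients' data differ and that their links are slow. Liu, Wang, Shao and Li~\cite{source} address both in \texttt{sFedHP}. They personalize the edge and client models through nested Moreau envelopes, extending~\cite{pfedme}, and add a smoothed $\ell_1$ penalty so that fewer parameters have to be sent. Their thesis is that the penalty saves much communication at little cost in convergence. They measure the saving experimentally and leave a rigorous count of bits open.

Unfortunately, counting the nonzeros of the model does not settle the matter. The penalty sets a coordinate to zero when the \emph{average} gradient in that coordinate is below a threshold. No client can check this condition alone, and it may change in every iteration. Checking all coordinates throughout an accelerated method costs $\tilde O(d\sqrt\kappa)$ bits, as much as training a dense model.

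We prove that the zero coordinates have to be paid for only once, up to logarithmic factors, and that the factor $\sqrt\kappa$ multiplies only the size of the support.

\subsection{Main Contributions}

(1) We give a protocol, \texttt{sFedLS}, that solves the $\ell_1$-penalized hierarchical problem in $\tilde O(\sqrt\kappa)$ rounds with
\[
\tilde O(k+s\sqrt\kappa)\ \text{bits per link},\qquad s\le k\le d .
\]
Both directions are counted, and the accuracy enters only through logarithms. We need no bound on the diversity of the clients, no incoherence, no minimum signal strength and no strict complementarity.

(2) The main new tool is \emph{lazy smoothing}. It replaces soft thresholding, which cannot be sketched, by a diagonal affine map, which can. The map follows a moving average of the iterates. We show that its coefficients change only $\tilde O(k+\sqrt\kappa)$ times in total, because a term in the convergence proof pays for the changes.

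(3) We prove that every randomized protocol needs $\Omega(k)$ bits, even for a solution with at most one nonzero. In high dimension it also needs $\Omega(s\sqrt{\kappa/\ln\kappa})$ bits. There, for a fixed even number of edge servers, the communication complexity is $\tilde\Theta(k+s\sqrt\kappa)$.

\subsection{Organization and Main Notation}
Section~\ref{sec:rel} reviews earlier work. Section~\ref{sec:alg} defines the problem and the protocol. Section~\ref{sec:ana} states the theorems and the lemmas behind them. Section~\ref{sec:cmp} compares the bounds, and Section~\ref{sec:con} concludes. The longer proofs are in the Appendix.

\begin{center}
\begin{tabular}{lc}
\toprule
Definition & Notation\\
\midrule
Edge servers, clients per edge server, all clients & $N$, $J$, $n=NJ$\\
Client index, coordinate index, average over clients & $i$, $l$, $\avg$\\
Strong convexity, smoothness, condition number & $\mu$, $L$, $\kappa=L/\mu$\\
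Penalty weight, smoothing level & $\gamma$, $\rho$\\
Support size, effective support size & $s$, $k$\\
Norm bound, target accuracy & $R$, $\varepsilon$\\
Euclidean norm & $\|\cdot\|$\\
Logarithmic factor, whose powers $\tilde O$ and $\tilde\Theta$ hide & $\Lambda$\\
\bottomrule
\end{tabular}
\end{center}

\section{Related Work}\label{sec:rel}
Federated composite optimization~\cite{yuan,bao} handles the $\ell_1$ penalty, but counts rounds in which whole vectors are exchanged. The closest work to ours is that of Grishchenko et al.~\cite{grish}. Under a nondegeneracy condition their method identifies the support in finite time, after which its messages are sparse in both directions. Acharya et al.~\cite{acharya} obtain communication that is logarithmic in $d$ and polynomial in the sample size, for identically distributed data. FetchSGD~\cite{fetch} aggregates gradients through CountSketch~\cite{ccf}. CORE~\cite{core} uses shared Gaussian projections, and its cost is governed by sums over the Hessian spectrum, which grow with $d$ under strong convexity. We know of no published bound for the penalized problem in which the dimension and the condition number enter additively.

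The bit lower bounds of~\cite{tl,ak} concern dense solutions and do not grow with $\kappa$. Arjevani and Shamir~\cite{as} prove that $\sqrt\kappa$ rounds are needed by a structured class of methods. Braverman et al.~\cite{bgmnw} show that optimal sparse mean estimation needs communication linear in $d$, a statistical counterpart of our term $k$.

We use several known ideas. The client update is a primal-dual step~\cite{cp} with control variates~\cite{scaffold}, the estimator of~\cite{core}, and the weighted entropy of multi-scale online learning~\cite{bubeck}. Lazy updates of a diagonal scaling, detected by heavy hitters on dyadic time windows, come from interior-point methods~\cite{cls,blss,lv}. Our second lower bound starts from the gap-$\ell_\infty$ problem~\cite{bjks} and hides a certificate among decoys, as in cheat sheets~\cite{cheat} and the SINK function~\cite{sink}. Its counting step is in the spirit of Klauck's direct product theorem~\cite{klauck}.

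\section{Sparse Federated Learning with Lazy Smoothing (sFedLS)}\label{sec:alg}

\subsection{\texttt{sFedLS}: Problem Formulation}
A cloud is linked to $N$ edge servers, and each edge server to $J$ clients. Client $i$ holds a loss $\ell_i$. We seek
\begin{align}
w^*&=\argmin_{w\in\R^d}\ F(w)+\gamma\|w\|_1,\qquad F=\avg f_i,\quad \gamma>0,\label{eq:prob}\\
f_i(w)&=\min_{\theta,\varphi}\ \ell_i(\theta)+\gamma_1\|\theta\|_1+\frac{\lambda_1}{2}\|\theta-\varphi\|^2+\frac{\lambda_2}{2}\|\varphi-w\|^2 .\label{eq:env}
\end{align}
The minimizers $\theta_i(w)$ and $\varphi_i(w)$ in~\eqref{eq:env} are the personalized client model and the local edge model. This is the objective of~\cite{source} with the exact $\ell_1$ norm in place of its surrogate $\rho\sum_l\ln\cosh(w_l/\rho)$.

\begin{assumption}\label{a1} (Strong convexity and smoothness)
Every $f_i$ is $\mu$-strongly convex and $L$-smooth.
\end{assumption}

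\begin{assumption}\label{a2} (Sparse solution)
For integers $1\le s\le k\le d$,
\[
\|w^*\|\le R,\qquad \|w^*\|_0\le s,\qquad \|\nabla F(w^*)\|^2\le k\gamma^2 .
\]
\end{assumption}

Optimality gives $\|\nabla F(w^*)\|_\infty\le\gamma$, so the last condition always holds with $k=d$. Each nonzero coordinate contributes $1$ to $\|\nabla F(w^*)\|^2/\gamma^2$, and each zero coordinate contributes a number in $[0,1]$.

All nodes know $\mu,L,\gamma,R,s,k$ and $\varepsilon\le R/2$. They share random coins, and local computation is free. In a round, every link carries one nonempty self-delimiting bit string in each direction. A protocol \emph{solves} the problem if, on every instance satisfying the two assumptions, the cloud outputs a point within distance $\varepsilon$ of $w^*$ with probability at least $0.9$. We put
\[
\Lambda=\ln\Big[\frac{nd\kappa R}{\varepsilon}\Big(\frac{\gamma}{\mu R}+\frac{\mu R}{\gamma}\Big)\Big].
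\]

\subsection{\texttt{sFedLS}: Algorithm}
Rescale the variable and the objective so that $R=1$ and $L=1/\mu=\sqrt\kappa$. Let $\nu=2^{-\lceil C_0\Lambda\rceil}$ for a large absolute constant $C_0$, and let $[\cdot]_\nu$ denote rounding to $\nu\mathbb Z^d$. Define
\[
U=\{u\in\nu\mathbb Z^d:\|u\|_0\le s,\ \|u\|\le1\},\quad
m=\lceil\ln(|U|/\nu)\rceil=O(s\Lambda),\quad
\tau=\frac1{\lceil32\sqrt\kappa\rceil},\quad T=\frac{32}{\tau}.
\]
Algorithm~\ref{alg} runs in epochs of $T$ steps. We describe one epoch at each of the three levels.

\emph{Client level.} The ideal control variate $\nabla f_i(w^*)$ is dense, but client $i$ can compute it from the short description of $w^*$. The client therefore learns both its model and its control variate as distributions on $U$. For a map $z$ on $U$ and a distribution $P$, write $z(P)=\sum_uP_uz(u)$. Given a reference point $a\in U$, define
\begin{equation}\label{eq:V}
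V_z(P',P)=\frac12\|z(P')-z(P)\|^2+\sum_{u}c_u\Big(P'_u\ln\frac{P'_u}{P_u}-P'_u+P_u\Big),\qquad c_u=\frac{\|z(u)-z(a)\|^2+\nu}{m}.
\end{equation}
Client $i$ has its own reference point $a_i$ and starts from $P_i^0=Q_i^0=(1-\nu)\delta_{a_i}+\nu\,\mathrm{Unif}(U)$. Its model is $x_i^t=\id(P_i^t)$, where $\id(u)=u$, and its control variate is $y_i^t=\nabla f_i(Q_i^t)$. It receives an estimate $\hat g_i^t$ of $g_i^t=x_i^t-w^t$, where $w^t$ is defined below, and updates
\begin{align}
Q_i^{t+1}&=\argmin_Q\ \tfrac13\ip{\hat g_i^t}{\nabla f_i(Q)}+V_{\nabla f_i}(Q,Q_i^t),\label{eq:Q}\\
P_i^{t+1}&=\argmin_P\ \tfrac13f_i(P)+\tfrac13\ip{\hat g_i^t-y_i^{t+1}}{\id(P)}+V_{\id}(P,P_i^t).\label{eq:P}
\end{align}

\emph{Cloud level.} A standard method would obtain $w^t$ by soft thresholding $\avg(x_i^t-y_i^t)$. We replace the graph of the sign function by the curve $w=\rho\psi(\beta)$, $|\beta|<1$, where
\[
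\psi(\beta)=\begin{cases}\beta,&|\beta|\le\frac12,\\[2pt] \dfrac{\operatorname{sign}\beta}{4(1-|\beta|)},&|\beta|>\frac12,\end{cases}
\qquad \psi'(\beta)=\frac1{4\omega(\beta)^2},\qquad \omega(\beta)=\min\{\tfrac12,1-|\beta|\}.
\]
The surrogate of~\cite{source} corresponds to $\operatorname{artanh}$ in place of $\psi$.

An epoch starts from a level $\rho$ and a vector $\beta^0$ known to the cloud. Put $\hat w^0=\rho\psi(\beta^0)$ and $p^0=\hat w^0+\gamma\beta^0$. The clients keep shares of a moving average:
\begin{equation}\label{eq:p}
p_i^0=0,\qquad p_i^{t+1}=\big[(1-\tau)p_i^t+\tau(x_i^t-y_i^t-[p^0]_\nu)\big]_\nu,\qquad p^t=p^0+\avg p_i^t .
\end{equation}
The \emph{state} $(\beta^t,\hat w^t)$ always satisfies $\hat w^t+\gamma\beta^t=p^t$. No node stores it in full. For each coordinate $l$ the cloud stores a \emph{knot} $(\beta_l^\circ,\rho_l^\circ)$, initially $(\beta_l^0,\rho)$, and the state lies on the tangent
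\begin{equation}\label{eq:tan}
\hat w_l=\rho_l^\circ\big[\psi(\beta_l^\circ)+\psi'(\beta_l^\circ)(\beta_l-\beta_l^\circ)\big].
\end{equation}
The \emph{level} of the coordinate is $\rho_l^t=\hat w_l^t/\psi(\beta_l^t)$, read as $\rho_l^\circ$ if $\beta_l^t=0$. In step $t$ the cloud selects a set $H_t$ of coordinates.
\begin{itemize}
\item If $l\notin H_t$, the state moves along~\eqref{eq:tan}. This needs no communication.
\item If $l\in H_t$, the coordinate is \emph{refreshed}. The cloud reads $p_l^t$ and $p_l^{t+1}$, moves the state along the curve $\hat w_l=\rho_l^t\psi(\beta_l)$, and takes $(\beta_l^{t+1},\rho_l^t)$ as the new knot.
\end{itemize}
The global iterate and its multiplier are the extrapolations
\begin{equation}\label{eq:w}
w^t=\hat w^t+(\hat w^{t+1}-\hat w^t)/\tau,\qquad \zeta^t=\gamma\beta^t+\gamma(\beta^{t+1}-\beta^t)/\tau .
\end{equation}

To choose $H_t$, let $r_l$ be the largest power of two not exceeding $\omega(\beta_l^\circ)(\gamma+\rho_l^\circ\psi'(\beta_l^\circ))$. A \emph{window} is a dyadic interval $I=\{j2^b,\dots,(j+1)2^b-1\}\subseteq\{0,\dots,T-1\}$. For a window ending at $t$, put $h_l^I=0$ if $l$ was refreshed at an earlier step of $I$, and $h_l^I=(p_l^{t+1}-p_l^{\min I})/r_l$ otherwise. We require
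\begin{equation}\label{eq:H}
H_t\supseteq\{l:|h_l^I|\ge b_I\},\qquad b_I=\sqrt{\tau|I|}/200,\qquad\text{for every window $I$ ending at $t$}.
\end{equation}
The cloud runs the search of Lemma~\ref{l:search} on each such $h^I$ and lets $H_t$ be the union of the answers.

\emph{Edge level.} Edge servers forward broadcasts and add their clients' messages modulo a large integer. Suppose that the clients hold multiples of a common unit $e^{-O(\Lambda)}$ whose \emph{sum} has magnitude at most $e^{O(\Lambda)}$. Then the cloud learns the sum exactly from $O(\Lambda)$ bits per link, however large the summands are. This is how it reads coordinates of $p^t$ and signed sums of coordinates of $h^I$.

The same operation delivers $\hat g_i^t$. Put $q_i^t=p_i^t+(p_i^{t+1}-p_i^t)/\tau$. By~\eqref{eq:tan} and~\eqref{eq:w},
\[
w^t=\Theta\avg q_i^t+o,
\]
where the vector $o$ is known to the cloud and $\Theta$ is diagonal. Its entries are $0$ on $H_t$ and $\rho_l^\circ\psi'(\beta_l^\circ)/(\gamma+\rho_l^\circ\psi'(\beta_l^\circ))$ elsewhere. Whenever a knot is set, the cloud broadcasts $r_l$ and this ratio rounded to precision $\nu$; at the start of an epoch it also broadcasts $[p^0]_\nu$. All coordinates with $\beta_l^0=0$ share one initial message.

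After $H_t$ is fixed, the shared coins give a fresh $S\in\R^{m\times d}$ with independent $\mathcal N(0,1/m)$ entries. The clients upload $S\tilde\Theta q_i^t$, where $\tilde\Theta$ is the rounded matrix. The cloud averages, adds $So$ and broadcasts the result $\tilde w^t\approx Sw^t$. Both messages are rounded to precision $\nu/m$. Client $i$ sets $\hat g_i^t=S^\top(Sx_i^t-\tilde w^t)$.

\begin{algorithm}[t]
\caption{\texttt{sFedLS}: Sparse Federated Learning with Lazy Smoothing}\label{alg}
\begin{algorithmic}[1]
\STATE $a_i\leftarrow0$ for all $i$;\quad $\beta^0\leftarrow0$;\quad $\cE\leftarrow\sqrt\kappa+\gamma\sqrt s$
\WHILE{$\cE>\varepsilon^2/(10^5\sqrt\kappa)$}
\STATE $\rho\leftarrow\cE/(\gamma k)$; initialize the distributions, the shares and the knots
\FOR{$t=0,\dots,T-1$}
\STATE Clients update their shares by~\eqref{eq:p}
\STATE The cloud finds $H_t$ and refreshes these coordinates
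\STATE Clients obtain $\hat g_i^t$ and update by~\eqref{eq:Q} and~\eqref{eq:P}
\ENDFOR
\STATE Client $i$ draws its next $a_i$ from $\frac1T\sum_{t=1}^TP_i^t$
\STATE The cloud draws $t$ uniformly from $\{0,\dots,T-1\}$ and takes the knots held just before step $t$
\STATE $\beta_l^0\leftarrow\beta_l^\circ$ if $|\beta_l^\circ|>\frac12$, and $\beta_l^0\leftarrow0$ otherwise;\quad $\cE\leftarrow\cE/2$
\ENDWHILE
\STATE A uniformly random client uploads $a_i$, and the cloud broadcasts it as the output
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:ana}

\subsection{Convergence Theorems}
We first record that Assumption~\ref{a1} describes the strongly convex hierarchical problem exactly. This is standard Moreau calculus; compare~\cite[Theorem~1]{source}.

\begin{theorem}\label{t1}
Let $\bar\lambda=\lambda_1\lambda_2/(\lambda_1+\lambda_2)$. If $\ell_i$ is proper, closed and $\mu_0$-strongly convex, then $f_i$ satisfies Assumption~\ref{a1} with $L=\bar\lambda$ and $\kappa=1+\bar\lambda/\mu_0$, and the maps $\theta_i$ and $\varphi_i$ are $1$-Lipschitz. Conversely, every function satisfying Assumption~\ref{a1} with these constants arises in this way with $\gamma_1=0$.
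\end{theorem}

\begin{proof}
The best $\varphi$ in~\eqref{eq:env} is $(\lambda_1\theta+\lambda_2w)/(\lambda_1+\lambda_2)$, and the two quadratics then add up to $\frac{\bar\lambda}2\|\theta-w\|^2$. So $\theta_i$ is a proximal map, which gives the Lipschitz claims, and the conjugates satisfy $f_i^*=(\ell_i+\gamma_1\|\cdot\|_1)^*+\|\cdot\|^2/(2\bar\lambda)$. A proper closed convex function is $\mu_0$-strongly convex exactly when its conjugate is $\mu_0^{-1}$-smooth~\cite{beck}. Hence $f_i^*$ is $\bar\lambda^{-1}$-strongly convex and $(\bar\lambda^{-1}+\mu_0^{-1})$-smooth, which gives $L$ and $\kappa$. For the converse take $\ell_i=(f_i^*-\|\cdot\|^2/(2\bar\lambda))^*$.
\end{proof}

\begin{theorem}\label{t2}
(\texttt{sFedLS}'s convergence and communication). Let Assumptions~\ref{a1} and~\ref{a2} hold. With probability at least $0.9$, \texttt{sFedLS} gives every node the same $s$-sparse point within distance $\varepsilon$ of $w^*$, using $O(\sqrt\kappa\,\Lambda^2)$ rounds and
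\[
O\big(k\Lambda^4+s\sqrt\kappa\,\Lambda^3\big)
\]
bits on each link.
\end{theorem}

Stopping the protocol when it exceeds this budget makes the bound a worst-case one. By Theorem~\ref{t1}, every client can then compute its personalized models to accuracy $\varepsilon$ without further messages.

\begin{theorem}\label{t3}
(Lower bounds for all protocols). There are absolute constants $c,C>0$ with the following property. Let $N$ be even, $0<\gamma\le\mu R/\sqrt s$ and $\varepsilon<\gamma/(2\mu)$. Every protocol that solves the problem sends, in the worst case and in total over the edge-cloud links,
\begin{itemize}
\item[(a)] at least $ck$ bits;
\item[(b)] at least $cs\sqrt{\kappa/\ln\kappa}$ bits, if $\kappa\ge C$, $s\ge C\ln\kappa$ and $d\ge s\kappa\ln\kappa$.
\end{itemize}
\end{theorem}

For fixed even $N$, Theorem~\ref{t2} is thus optimal up to powers of $\Lambda$ whenever $k\ge s\sqrt\kappa$, and for all $k$ under the conditions of~(b).

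\subsection{Some Important Lemmas}
Let $v\in U$ be $w^*$ with every coordinate rounded toward zero, and let $\beta^*=-\nabla F(w^*)/\gamma$. Then
\begin{equation}\label{eq:opt}
\|v-w^*\|\le\nu\sqrt s,\qquad \|\beta^*\|_\infty\le1,\qquad \|\beta^*\|^2\le k,\qquad \beta_l^*v_l=|v_l| .
\end{equation}
Lemmas~\ref{l:drift}, \ref{l:pot} and~\ref{l:epoch} concern one epoch of the \emph{ideal run}. In this run no modular sum overflows, and any coordinate that a search misses is added to $H_t$, so that~\eqref{eq:H} holds. A superscript $+$ on $\Pi_0$ or $\cD$ refers to the next epoch. Put
\[
A_t=\gamma\ip{\beta^{t+1}-\beta^t}{\hat w^{t+1}-\hat w^t},\qquad M_I=\sum_l\min\{1,(h_l^I/b_I)^2\}.
\]

\begin{lemma}[Bounded drift of lazy smoothing]\label{l:drift}
At all times $|\beta_l^t-\beta_l^\circ|\le\omega(\beta_l^\circ)/4$ and $\hat w_l^t=\rho_l^t\psi(\beta_l^t)$ with $\rho/2\le\rho_l^t\le\rho_l^\circ\le\rho$. Moreover $\|\hat w^t\|_\infty\le\|p^t\|_\infty\le2+\gamma+2\sqrt\kappa$, each $A_t$ is nonnegative, and
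\[
\sum_IM_I\le\frac{O(\ln T)}{\tau\gamma\rho}\sum_{t<T}A_t .
\]
\end{lemma}

\begin{lemma}[One-step global update]\label{l:pot}
Let $\Pi_t=\gamma\ip{\beta^t-\beta^*}{\hat w^t-v}+2\cE$. Then $\Pi_t\ge\cE$ and
\begin{equation}\label{eq:id}
\ip{\zeta^t-\gamma\beta^*}{w^t-v}=\Pi_t-2\cE+\frac{\Pi_{t+1}-\Pi_t}{\tau}+\frac{1-\tau}{\tau^2}A_t .
\end{equation}
If the next epoch starts from the knots of time $t$, then $\Pi_0^+\le5\Pi_t$.
\end{lemma}

\begin{lemma}[One sketched step]\label{l:step}
Fix $z:U\to\R^d$, $g\in\R^d$ and a distribution $P$ of full support. Let $\hat g=S^\top Sg+e$ and let $\phi:U\to\R$ be bounded, where $e$ and $\phi$ may depend on $S$. Let $P'$ minimize $\phi(\cdot)+\ip{\hat g}{z(\cdot)}+V_z(\cdot,P)$. Then $P'$ has full support, and
\[
\E\big[\phi(P')-\phi(v)+V_z(\delta_v,P')\big]+\ip{g}{z(P)-z(v)}\le V_z(\delta_v,P)+\tfrac32\|g\|^2+\operatorname{diam}(z(U))\,\E\|e\| .
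\]
\end{lemma}

\begin{lemma}[Bounded client error]\label{l:epoch}
Let $D_i(u)=f_i(u)-f_i(v)-\ip{\nabla f_i(v)}{u-v}$ and $\cD=\avg D_i(a_i)$. Conditionally on the start of the epoch,
\[
\E\Big[T\cD^++\sum_{t<T}\ip{\zeta^t-\gamma\beta^*}{w^t-v}\Big]\le32\sqrt\kappa\,\cD+\cE .
\]
\end{lemma}

\begin{lemma}[Search for large coordinates]\label{l:search}
Let $h\in\R^d$ and $b>0$, and let $M=\sum_l\min\{1,h_l^2/b^2\}$ be unknown. For any constant $C$ there is a randomized procedure with the following behavior, with probability at least $1-e^{-C\Lambda}$. It requests $O((1+M)\Lambda)$ signed sums of coordinates of $h$ in $O(\Lambda)$ batches, and it returns $O(1+M)$ indices that include every $l$ with $|h_l|\ge b$.
\end{lemma}

The quantity $A_t$ links convergence to communication. It appears with the large coefficient $(1-\tau)/\tau^2$ in~\eqref{eq:id}, so Lemma~\ref{l:epoch} forces it to be small. By Lemmas~\ref{l:drift} and~\ref{l:search}, it also bounds the cost of all searches and refreshes. The last lemma serves the lower bound.

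\begin{lemma}[Shifted rectangles]\label{l:rect}
Let $x$ be uniform on a torus $\mathbb T=(\R/M\mathbb Z)^D$, and let $z\sim\mathcal N(0,\sigma^2I)$ be independent of it. For measurable $a,b:\mathbb T\to[0,1]$ put $K(w)=\E[a(x)b(-x-w-z)]$. If $\Delta$ is a symmetric random vector with $\E\cos\ip{\varpi}{\Delta}\ge e^{-\theta\|\varpi\|^2}$ for all $\varpi\in\R^D$, then
\[
\E K(w+\Delta)\ge K(w)^{1+2\theta/\sigma^2}.
\]
\end{lemma}

\section{Performance Comparison}\label{sec:cmp}
The comparison below is between bounds, with logarithmic factors omitted. We report no experiments.

\begin{center}
\begin{tabular}{lcc}
\toprule
Method & Rounds & Bits per link\\
\midrule
Accelerated proximal gradient~\cite{beck}, full vectors & $\sqrt\kappa$ & $d\sqrt\kappa$\\
The same method, if the support were given for free & $\sqrt\kappa$ & $s\sqrt\kappa$\\
\texttt{sFedLS} with $k=d$ (always valid) & $\sqrt\kappa$ & $d+s\sqrt\kappa$\\
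\texttt{sFedLS} & $\sqrt\kappa$ & $k+s\sqrt\kappa$\\
\bottomrule
\end{tabular}
\end{center}

If $s\le d/\sqrt\kappa$, the whole training run costs as much as sending a polylogarithmic number of dense models. If $k\le s\sqrt\kappa$, not knowing the support costs only logarithmic factors. Personalization enters through $\kappa=1+\bar\lambda/\mu_0$.

\begin{remark}
Three limits should be kept in mind. The updates~\eqref{eq:Q} and~\eqref{eq:P} are convex programs in $|U|=e^{O(s\Lambda)}$ variables, so \texttt{sFedLS} is not a practical method for large $s$. Theorem~\ref{t3} does not determine how the total traffic grows with $N$. Nonconvex losses are not covered.
\end{remark}

\section{Conclusion}\label{sec:con}
For strongly convex losses, the thesis of~\cite{source} holds in a precise form. An $\ell_1$ penalty reduces communication from $\tilde O(d\sqrt\kappa)$ to $\tilde O(k+s\sqrt\kappa)$ bits while the accelerated number of rounds is kept. The number of nonzeros alone does not determine the saving, since the gradient held back by the penalty has an unavoidable price $k$. That price is additive, and it grows only logarithmically with the condition number and the accuracy.

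\appendix[Proof of the Results]

\subsection*{Proof of Lemma~\ref{l:drift}}
\begin{proof}
Fix a coordinate, drop its index, and write $\omega^\circ=\omega(\beta^\circ)$. We argue by induction on time, so that all earlier levels are positive and all steps are well defined.

\emph{Displacement.} Suppose that $j$ steps without a refresh have passed since the knot was set. They split into windows, at most two of each length. By~\eqref{eq:H}, the coordinate of $p$ moves by less than $rb_I$ over each window $I$. Along~\eqref{eq:tan} we have $\Delta p=(\gamma+\rho^\circ\psi'(\beta^\circ))\Delta\beta$. Since $\tau j\le32$,
\begin{equation}\label{eq:theta}
\theta:=\frac{|\beta-\beta^\circ|}{\omega^\circ}\le\frac{2\sqrt\tau}{200}\sum_{2^b\le j}2^{b/2}\le\frac{7\sqrt{\tau j}}{200}\le\frac14 .
\end{equation}

\emph{Levels.} If $|\beta^\circ|\le3/8$, then $|\beta|\le1/2$. The tangent coincides with the curve there, and the level is $\rho^\circ$. Otherwise assume $\beta^\circ>3/8$ by symmetry, so that $\beta\ge1/4$. The function $\omega$ is $1$-Lipschitz. Hence, between $\beta^\circ$ and $\beta$, we have $0\le\psi''\le\frac12(4/(3\omega^\circ))^3$ almost everywhere. Also $\psi(\beta)\ge1/(8\omega(\beta))\ge1/(10\omega^\circ)$. Therefore
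\[
0\le\psi(\beta)-\psi(\beta^\circ)-\psi'(\beta^\circ)(\beta-\beta^\circ)\le\frac{16\theta^2}{27\omega^\circ}\le6\theta^2\psi(\beta),
\]
and the level lies in $[(1-6\theta^2)\rho^\circ,\rho^\circ]$. A refresh preserves the level. The lengths $j$ of the runs between refreshes add up to at most $T$. By~\eqref{eq:theta}, the level is thus always at least $\rho(1-6\cdot49\cdot32/200^2)\ge\rho/2$.

\emph{Boundedness.} Put $q^t=p^t+(p^{t+1}-p^t)/\tau$. By~\eqref{eq:p} and~\eqref{eq:w},
\begin{equation}\label{eq:q}
w^t+\zeta^t=q^t,\qquad \|q^t-\avg(x_i^t-y_i^t)\|_\infty\le2\nu/\tau\le1 .
\end{equation}
We have $\|x_i^t\|\le1$ and $\|\avg y_i^t-\nabla F(w^*)\|\le2\sqrt\kappa$, so $\|q^t\|_\infty\le2+\gamma+2\sqrt\kappa$. The vector $p^{t+1}$ is a convex combination of $p^t$ and $q^t$. In each coordinate $\hat w$ and $\beta$ have the same sign, so $|p|=|\hat w|+\gamma|\beta|$. Every knot was once the state, and a restart from it increases neither term. Since $p^0=0$ in the first epoch, the bounds follow.

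\emph{Cost.} Let $\xi^t=(p^{t+1}-p^t)/r$, using the knot held before step $t$. In either kind of step the state moves along the graph of an increasing function of $\beta$. On the interval $|\beta-\beta^\circ|\le\omega^\circ/2$, the slope of this function lies between $\rho/(18(\omega^\circ)^2)$ and $4\rho^\circ\psi'(\beta^\circ)$. The first $\omega^\circ/4$ of the move stays in this interval.

If $|\Delta\beta|\le\omega^\circ/4$, then $|\Delta p|\le4(\gamma+\rho^\circ\psi'(\beta^\circ))|\Delta\beta|\le8r|\Delta\beta|/\omega^\circ$. So in all cases $\min\{|\Delta\beta|,\omega^\circ/4\}\ge\frac{\omega^\circ}8\min\{1,|\xi^t|\}$. The lower bound on the slope gives
\[
A_t\ge\frac{\gamma\rho}{1152}\sum_l\min\{1,(\xi_l^t)^2\}.
\]
Each $h_l^I$ equals $0$ or $\sum_{t\in I}\xi_l^t$. Consequently
\[
\min\{1,(h_l^I/b_I)^2\}\le\frac{200^2}{\tau}\sum_{t\in I}\min\{1,(\xi_l^t)^2\}.
\]
This is trivial if some $|\xi_l^t|\ge1$, and it is the Cauchy--Schwarz inequality otherwise. Sum over $l$ and $I$, noting that each step lies in $O(\ln T)$ windows.
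\end{proof}

\subsection*{Proof of Lemma~\ref{l:pot}}
\begin{proof}
Let $Z=\gamma\ip{\beta^{t+1}-\beta^t}{\hat w^t-v}+\gamma\ip{\beta^t-\beta^*}{\hat w^{t+1}-\hat w^t}$. By~\eqref{eq:w}, the left side of~\eqref{eq:id} is $\Pi_t-2\cE+Z/\tau+A_t/\tau^2$. Since $\Pi_{t+1}-\Pi_t=Z+A_t$, the identity follows.

Drop the coordinate index again. One coordinate contributes
\begin{equation}\label{eq:contrib}
(|v|-\beta v)+\rho^t\,\Gamma(\beta),\qquad \Gamma(\beta)=(\beta-\beta^*)\psi(\beta),
\end{equation}
to $(\Pi_t-2\cE)/\gamma$. The first term is nonnegative. We claim that $\Gamma(\beta)\ge-(\beta^*)^2$. By symmetry only the case $0\le\beta<\beta^*$ matters. If $\beta\le1/2$, then $\Gamma(\beta)\ge-(\beta^*)^2/4$. Otherwise $\Gamma(\beta)\ge-1/4\ge-(\beta^*)^2$. Summing gives $\Pi_t-2\cE\ge-\gamma\rho k=-\cE$.

For the restart, put $\tilde\Gamma=\Gamma(\beta)+2(\beta^*)^2\ge(\beta^*)^2$. If $|\beta^\circ|\le1/2$, then $|\beta|\le5/8$, and the new contribution is $|v|\le\frac83(|v|-\beta v)$.

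Otherwise assume $\beta^\circ>1/2$. Then $|\beta-\beta^\circ|\le(1-\beta^\circ)/4$. This gives $\beta\ge3/8$ and $|v|-\beta^\circ v\le\frac43(|v|-\beta v)$, and by convexity $\psi(\beta)\ge\frac34\psi(\beta^\circ)$. Since $(1-\beta)\psi(\beta)\le1/4$,
\[
\Gamma(\beta^\circ)=(1-\beta^*)\psi(\beta^\circ)-\tfrac14\le\tfrac43\big(\Gamma(\beta)+\tfrac14\big)-\tfrac14\le\tfrac43\tilde\Gamma+\tfrac1{12}.
\]
If $|\beta^*|\le1/4$, then $\tilde\Gamma\ge\frac18\cdot\frac38$; otherwise $\tilde\Gamma\ge\frac1{16}$. In both cases $\Gamma(\beta^\circ)\le4\tilde\Gamma$.

The new level is $\rho/2\le\rho^t$. So in every case the new contribution is at most four times~\eqref{eq:contrib} plus $8\rho(\beta^*)^2$. The next epoch uses $\cE/2$, and hence $\Pi_0^+\le4(\Pi_t-2\cE)+8\cE+\cE\le5\Pi_t$.
\end{proof}

\subsection*{Proof of Lemma~\ref{l:step}}
\begin{proof}
The function $V_z$ is the Bregman divergence of $\frac12\|z(P)\|^2+\sum_uc_uP_u\ln P_u$. The entropy has infinite slope at zero, so $P'$ has full support. Optimality of $P'$ and the three-point identity give
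\[
\phi(P')-\phi(v)+\ip{\hat g}{z(P')-z(v)}\le V_z(\delta_v,P)-V_z(\delta_v,P')-V_z(P',P).
\]
The error $e$ contributes at most $\operatorname{diam}(z(U))\|e\|$, and $\E S^\top Sg=g$. It remains to show, for $g\ne0$, that
\begin{equation}\label{eq:stab}
\E\big[\ip{S^\top Sg}{z(P)-z(P')}-V_z(P',P)\big]\le\tfrac32\|g\|^2 .
\end{equation}
Write $S^\top Sg=\alpha g+\xi$ with $\alpha=\|Sg\|^2/\|g\|^2$. The restriction of $S$ to $g^\perp$ is independent of $Sg$. So, given $Sg$, the vector $\xi$ is a centered Gaussian with covariance at most $(\|Sg\|^2/m)I$.

The quadratic part of $V_z$ absorbs $\alpha g$:
\[
\ip{\alpha g}{z(P)-z(P')}-\tfrac12\|z(P)-z(P')\|^2\le\tfrac12\alpha^2\|g\|^2 .
\]
As $\E\alpha^2=1+2/m\le2$, this has expectation at most $\|g\|^2$.

The entropy part absorbs $\xi$. Put $X_u=\ip{\xi}{z(a)-z(u)}$ and $b=\|Sg\|^2/2$. Then
\[
\ip{\xi}{z(P)-z(P')}=b-\sum_uP_uX_u+\sum_uP'_u(X_u-b).
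\]
Subtract the entropy part and use $p'x-c(p'\ln(p'/p)-p'+p)\le cp(e^{x/c}-1)$ for each $u$. The result is at most
\[
b-\sum_uP_uX_u+\sum_uc_uP_u\big(e^{(X_u-b)/c_u}-1\big).
\]
Given $Sg$, the variable $X_u$ is a centered Gaussian with variance at most $2bc_u$, by~\eqref{eq:V}. Hence $\E[e^{X_u/c_u}\mid Sg]\le e^{b/c_u}$, and the last display has expectation at most $\E b=\|g\|^2/2$. This proves~\eqref{eq:stab}.
\end{proof}

\subsection*{Proof of Lemma~\ref{l:epoch}}
\begin{proof}
Write $\epsilon_\nu$ for any term of magnitude at most $\nu e^{O(\Lambda)}$, where the constant in the exponent does not depend on $C_0$. By Lemma~\ref{l:drift}, $\|w^t\|$ and $\|\avg q_i^t\|$ are at most $e^{O(\Lambda)}$. All clients use the same $\tilde\Theta$, and $\E\|S\|_F^2=d$. Therefore $\hat g_i^t=S^\top Sg_i^t+e$ with $\E\|e\|=\epsilon_\nu$. Note that $g_i^t$ is determined before $S$ is drawn.

Put $X_i^t=x_i^t-v$, $Y_i^t=y_i^t-\nabla f_i(v)$ and
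\[
B_t=\avg\ip{X_i^t}{Y_i^t},\qquad G_t=\avg D_i(P_i^t),\qquad V_t=\avg\big[V_{\id}(\delta_v,P_i^t)+V_{\nabla f_i}(\delta_v,Q_i^t)\big].
\]
The quadratic parts of $V_t$ show that $|B_t|\le V_t$.

Apply Lemma~\ref{l:step} to~\eqref{eq:Q} and~\eqref{eq:P} with $g=g_i^t/3$. In~\eqref{eq:P} we have $3\phi(u)=f_i(u)-\ip{y_i^{t+1}}{u}$, so $3\avg[\phi(P_i^{t+1})-\phi(v)]=G_{t+1}-B_{t+1}$. Adding, averaging and multiplying by $3$ gives
\[
\E_S[G_{t+1}-B_{t+1}+3V_{t+1}]+\avg\ip{g_i^t}{X_i^t+Y_i^t}\le3V_t+\avg\|g_i^t\|^2+\epsilon_\nu .
\]
With $W=w^t-v$ we have $g_i^t=X_i^t-W$, and so
\[
\avg\ip{g_i^t}{X_i^t+Y_i^t}=\avg\|g_i^t\|^2+B_t+\ip{W}{\avg(X_i^t-Y_i^t)-W}.
\]
By~\eqref{eq:opt} and~\eqref{eq:q}, the last term is $\ip{w^t-v}{\zeta^t-\gamma\beta^*}+\epsilon_\nu$. The terms $\avg\|g_i^t\|^2$ cancel, leaving
\[
\E_SG_{t+1}+\ip{\zeta^t-\gamma\beta^*}{w^t-v}\le(3V_t-B_t)-\E_S(3V_{t+1}-B_{t+1})+\epsilon_\nu .
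\]
Take expectations and sum over $t$. The right side is at most $4V_0+\epsilon_\nu$, and $\sum_{t=1}^T\E G_t=T\,\E\cD^+$.

Finally, the initial distribution gives $v$ mass at least $\nu/|U|\ge e^{-m}$. For $z=\id$ and $z=\nabla f_i$, definition~\eqref{eq:V} therefore gives $V_z(\delta_v,P_i^0)\le2\|z(v)-z(a_i)\|^2+\epsilon_\nu$. Strong convexity and smoothness give $\|z(v)-z(a_i)\|^2\le2\sqrt\kappa\,D_i(a_i)$ in the two cases respectively. Thus $4V_0\le32\sqrt\kappa\,\cD+\epsilon_\nu$. In every epoch $\cE>\varepsilon^2/(10^5\sqrt\kappa)$, so $\epsilon_\nu\le\cE$ once $C_0$ is large enough.
\end{proof}

\subsection*{Proof of Lemma~\ref{l:search}}
\begin{proof}
We use a variant of CountSketch~\cite{ccf}. For $K=1,2,4,\dots$, repeat the following $C'\Lambda$ times: assign the coordinates independently to $K$ buckets with random signs, and request the signed sum of each bucket. Call a bucket \emph{loud} if its sum has magnitude at least $b$. Let $H$ consist of the coordinates whose bucket is loud in at least a quarter of the repetitions. Stop as soon as $|H|\le K$, which happens at the latest when $K\ge d$.

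If $|h_l|\ge b$, the bucket of $l$ is loud with probability at least $1/2$ for every $K$, because the rest of the sum is symmetric. Now let $|h_l|\le b/2$ and $K\ge32M$. Bound collisions with coordinates of magnitude above $b$ by a union bound, and the contribution of the other coordinates by Chebyshev's inequality. The bucket is then loud with probability at most $4M/K\le1/8$.

For large $C'$, Hoeffding's inequality and a union bound give the following with probability at least $1-e^{-C\Lambda}$. The set $H$ always contains the required coordinates, and for $K\ge32M$ it contains only coordinates with $|h_l|>b/2$. There are at most $4M$ of those, so the procedure stops with $K=O(1+M)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{t2}}
\begin{proof}
Consider the ideal run. Insert~\eqref{eq:id} into Lemma~\ref{l:epoch}, and use $\Pi_T\ge0$ and $32\sqrt\kappa\le1/\tau$. Conditionally on the start of the epoch,
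\begin{equation}\label{eq:main}
\E\Big[T\cD^++\sum_{t<T}\Pi_t+\frac1{2\tau^2}\sum_{t<T}A_t\Big]\le\frac{\cD+\Pi_0}{\tau}+3T\cE .
\end{equation}
All terms on the left are nonnegative.

\emph{Accuracy.} We claim that $\E[\cD+\Pi_0]\le64\cE$ at the start of every epoch and at termination. Initially $\cD\le\sqrt\kappa/2$ and $\Pi_0=\gamma\|v\|_1+2\cE$, so the claim holds. If it holds for one epoch, then Lemma~\ref{l:pot}, \eqref{eq:main} and $\tau T=32$ give
\[
\E[\cD^++\Pi_0^+]\le5\Big(\frac{64\cE}{32}+3\cE\Big)\le64\cdot\frac{\cE}2 .
\]
The run ends after $O(\Lambda)$ epochs. Its output $a$ satisfies $\E\|a-v\|^2\le2\sqrt\kappa\,\E\cD\le128\varepsilon^2/10^5$. By Markov's inequality $\|a-v\|\le\varepsilon/2$ with probability at least $0.99$, and then $\|a-w^*\|\le\varepsilon$.

\emph{Communication.} The claim and~\eqref{eq:main} also give $\E\sum_tA_t\le320\tau\cE=320\tau\gamma\rho k$. By Lemma~\ref{l:drift}, $\E\sum_IM_I=O(k\Lambda)$ in each epoch. An epoch has at most $2T$ windows. So with probability at least $0.99$, the sum of $1+M_I$ over all windows of all epochs is $O(k\Lambda^2+\sqrt\kappa\Lambda)$.

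By Lemma~\ref{l:drift}, each $r_l$ is a power of two between $\rho/8$ and $\gamma+\rho+\max_t\|p^t\|_\infty$. Hence the signed sums of $h^I$ and the coordinates of $\avg p_i^t$ lie on a grid of spacing $e^{-O(\Lambda)}$ and have magnitude at most $e^{O(\Lambda)}$. They are read exactly with $O(\Lambda)$ bits each.

By Lemma~\ref{l:search}, the search in window $I$ costs $O((1+M_I)\Lambda^2)$ bits and causes $O(1+M_I)$ refreshes. A refresh costs $O(\Lambda)$ bits when it happens, and at most $O(\Lambda)$ bits at the start of each later epoch. Searches and refreshes therefore cost $O(k\Lambda^4+\sqrt\kappa\Lambda^3)$ bits. The Gaussian sketches cost $O(m\Lambda)$ bits per step, or $O(s\sqrt\kappa\Lambda^3)$ in total. The searches of one step run in parallel, so a step takes $O(\Lambda)$ rounds.

The actual run coincides with the ideal run and obeys these bounds unless a search fails or a Gaussian sketch overflows. There are at most $e^{O(\Lambda)}$ searches and sketches. An overflow requires $\|S\|_F\ge e^{C\Lambda}$, where $C$ can be made any constant by the choice of modulus. By Lemma~\ref{l:search} and Markov's inequality, these events have total probability at most $0.01$.
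\end{proof}

\subsection*{Proof of Lemma~\ref{l:rect}}
\begin{proof}
Translate $b$ so that $w=0$, and assume $K(0)>0$. Let $\tilde a$ and $\tilde b$ be the convolutions of $a$ and $b(-\,\cdot)$ with $\mathcal N(0,\frac{\sigma^2}2I)$. They are smooth and positive, and $K(w)=\int\tilde a(x)\tilde b(x+w)\,dx$ for the uniform probability measure. Put $\Psi=(\tilde a\tilde b/K(0))^{1/2}$, so that $\int\Psi^2=1$. The arithmetic-geometric mean inequality gives
\[
\frac{K(\Delta)+K(-\Delta)}2=\int\frac{\tilde a(x)\tilde b(x+\Delta)+\tilde a(x+\Delta)\tilde b(x)}2\,dx\ge K(0)\int\Psi(x)\Psi(x+\Delta)\,dx .
\]
By Parseval's identity and Jensen's inequality,
\[
\frac{\E K(\Delta)}{K(0)}\ge\sum_\varpi|\hat\Psi(\varpi)|^2e^{-\theta\|\varpi\|^2}\ge\exp\Big(-\theta\int\|\nabla\Psi\|^2\Big).
\]
Fix $x$. Reweight a standard Gaussian $G$ by the density $a(x+\sigma G/\sqrt2)/\tilde a(x)\le1/\tilde a(x)$, and let $\bar G$ be its new mean. Then $\nabla\ln\tilde a(x)=\sqrt2\,\bar G/\sigma$. Jensen's inequality for $e^{\ip{\bar G}{G}}$ gives $e^{\|\bar G\|^2}\le e^{\|\bar G\|^2/2}/\tilde a(x)$. Thus $\|\nabla\ln\tilde a\|^2\le4\sigma^{-2}\ln(1/\tilde a)$, and the same holds for $\tilde b$. It follows that
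\[
\int\|\nabla\Psi\|^2\le\frac2{\sigma^2}\int\Psi^2\ln\frac1{K(0)\Psi^2}\le\frac2{\sigma^2}\ln\frac1{K(0)},
\]
because $\int\Psi^2\ln\Psi^2\ge0$.
\end{proof}

\subsection*{Proof of Theorem~\ref{t3}}
We use three published results. Symbols introduced in this proof are local to it.
\begin{itemize}
\item[(F1)] Deciding whether two sets $X,Y\subseteq\{1,\dots,k\}$, held by two parties, share no element or exactly one takes $\Omega(k)$ bits with public coins and error $1/3$~\cite{razborov}.
\item[(F2)] Finitely many triples $(u,h_u,g_u)$ are the points, values and gradients of a convex $L_0$-smooth function if $h_{u'}-h_u-\ip{g_u}{u'-u}\ge\|g_{u'}-g_u\|^2/(2L_0)$ for all $u,u'$~\cite{thg}.
\item[(F3)] Let the pairs $(\eta_l,z_l)$ be i.i.d.\ and jointly Gaussian with correlation $\varrho$, and let $\eta-z-W$ be a Markov chain. Then $I(\eta;W)\le\varrho^2I(z;W)$. This is the decay of relative entropy under the Ornstein--Uhlenbeck semigroup~\cite[Ch.~5]{bgl}, applied to the law of $z$ given $W$.
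\end{itemize}

\begin{proof}
Alice simulates the cloud and half of the edge servers, and gives one function to all their clients. Bob does the same for the other half. Their communication is at most the traffic on the edge-cloud links.

(a) Alice takes $\frac\mu2\|w\|^2-2\gamma\ip{1_X}{w}$, and Bob takes the same function with $Y$. Then $w^*=(\gamma/\mu)1_{X\cap Y}$, and $\nabla F(w^*)$ has at most $k$ nonzero entries, each of magnitude at most $\gamma$. Both assumptions hold, and an $\varepsilon$-accurate output decides the problem in~(F1).

(b) Rescale so that $\mu=1/2$ and $R=\sqrt s$. Then $\varepsilon<\gamma\le1/2$. Throughout, the constant $C$ of the theorem is taken large enough. Put
\[
B=\lfloor\kappa\ln\kappa\rfloor,\quad D=sB,\quad \delta=\frac1{50},\quad \alpha=\frac1{100\ln B},\quad \vartheta^2=\frac{\alpha}{400\ln(2B)},\quad \sigma^2=\frac{\vartheta}{\sqrt B},\quad \chi=2+2\gamma\le3 .
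\]
Then $\vartheta\sqrt B=\Theta(\sqrt{\kappa/\ln\kappa})$. All vectors below are supported on the first $D\le d$ coordinates, which we split into $s$ blocks of size $B$.

\emph{Step 1: the functions.} Let $\mathcal V$ be the set of vectors with exactly one nonzero entry, equal to $\pm1$, in each block. At most $(2eB/\alpha)^{\alpha s}\le e^{\delta s}$ of them differ from a given one in at most $\alpha s$ blocks. A greedy choice therefore gives a code $\mathcal C\subseteq\mathcal V$ with $|\mathcal C|\ge e^{-\delta s}|\mathcal V|$ and $\|u-u'\|^2\ge\max\{2,\alpha s\}$ for distinct codewords.

Call an array $\xi=(\xi_u)_{u\in\mathcal C}$ \emph{good} if $\ip{\xi_u}{u'-u}\le\|u'-u\|^2/8$ and $\|\xi_u\|\le2\vartheta\sqrt D$ for all $u,u'\in\mathcal C$. An array of independent $\mathcal N(0,\vartheta^2I)$ vectors fails to be good with probability at most
\[
(2B)^{2s}e^{-\alpha s/(128\vartheta^2)}+(2B)^se^{-D/2}\le0.001 .
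\]
For a good array put $h_u=\|u\|^2/4$ and $g_u=u/2+\xi_u$. The left side in~(F2) is at least $\|u'-u\|^2/8$, while
\[
\|g_{u'}-g_u\|^2\le(\tfrac12+32\vartheta^2B/\alpha)\|u'-u\|^2\le(\tfrac12+0.08\kappa)\|u'-u\|^2 .
\]
So there is an interpolant $h$ with $L_0=(\kappa-1)/2$. For any $x$, the function $f_{x,\xi}(w)=\ip xw+\|w\|^2/4+h(w)$ satisfies Assumption~\ref{a1}, and
\[
\nabla f_{x,\xi}(u)=x+u+\xi_u\qquad(u\in\mathcal C).
\]
If the array is not good, we take $h=0$.

\emph{Step 2: two experiments.} Identify $\mathbb T=(\R/M\mathbb Z)^D$ with $[-M/2,M/2)^D$. Draw independently $u^*$ uniform on $\mathcal C$, $x$ uniform on $\mathbb T$, $z\sim\mathcal N(0,\sigma^2I)$, $z'\sim\mathcal N(0,(\vartheta^2-\sigma^2/4)I)$, and two arrays $\xi,\xi'$ of independent $\mathcal N(0,\vartheta^2I)$ vectors. Put
\[
y=-x-\chi u^*-z\ \ (\mathrm{mod}\ M),\qquad \eta=z/2+z',\qquad \eta'=z/2-z' .
\]
In the \emph{null} experiment $\mathbb P_0$, Alice uses $f_{x,\xi}$ and Bob uses $f_{y,\xi'}$. In the \emph{planted} experiment $\mathbb P_1$, we first replace $\xi_{u^*}$ by $\eta$ and $\xi'_{u^*}$ by $\eta'$. Each array separately keeps its law.

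For large $M$, with $\mathbb P_1$-probability at least $0.99$ both arrays are good and the definition of $y$ does not wrap around. In that case
\[
\nabla F(u^*)=\tfrac12(x+y+\eta+\eta')+u^*=-\gamma u^* .
\]
Hence $w^*=u^*$, and Assumption~\ref{a2} holds since $k\ge s$.

Take a protocol that solves the problem, cut it off at its worst-case cost on all other inputs, and let Alice announce the codeword nearest to its output. This adds $O(s\ln B)$ bits. After fixing the coins we have a deterministic protocol with at most $\ell$ bits that announces $u^*$ with $\mathbb P_1$-probability at least $0.89$. It suffices to derive a contradiction from
\begin{equation}\label{eq:small}
\ell+5\le s\vartheta\sqrt B/1000 .
\end{equation}

Let $\Pi$ denote the transcript. Each of its at most $2^\ell$ values $\pi$ corresponds to a rectangle of inputs. Let $a_\pi(x)$ be the probability over $\xi$ that $(x,\xi)$ lies in Alice's side of the rectangle. Let $a_{\pi,u}(x,\eta)$ be the same probability given $\xi_u=\eta$. Define $b_\pi$ and $b_{\pi,u}$ for Bob likewise. Given $(u^*,x,z,z')$, the probability of $\Pi=\pi$ is
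\begin{equation}\label{eq:dens}
a_\pi(x)\,b_\pi(y)\ \text{ under }\mathbb P_0,\qquad a_{\pi,u^*}(x,\eta)\,b_{\pi,u^*}(y,\eta')\ \text{ under }\mathbb P_1 .
\end{equation}

\emph{Step 3: short lists miss $u^*$.} We claim that every list $\mathcal L(\pi,x)\subseteq\mathcal C$ of size at most $e^{2\delta s}$ satisfies
\begin{equation}\label{eq:list}
\mathbb P_0[u^*\in\mathcal L(\Pi,x)]\le0.02 .
\end{equation}
Let $\Delta$ have independent blocks, each equal to zero with probability $3/4$ and to a uniform signed coordinate vector otherwise. The characteristic function of one block of $\chi\Delta$ is $1-t$, where $t=\frac1{4B}\sum_l(1-\cos\chi\varpi_l)$ and the sum runs over the block. Here $t\le\frac12$ and $t\le\frac{\chi^2}{8B}\sum_l\varpi_l^2$. Since $1-t\ge e^{-2t}$, Lemma~\ref{l:rect} applies to $\chi\Delta$ with $\theta=9/(4B)$. Put
\[
K_{\pi,u}(w)=\E\big[a_\pi(x)\,1\{u\in\mathcal L(\pi,x)\}\,b_\pi(-x-\chi w-z)\big].
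\]
If $K_{\pi,u}(u)\ge2^{-\ell}/100$, the lemma and~\eqref{eq:small} give
\[
\E K_{\pi,u}(u+\Delta)\ge e^{-4.5(\ell+5)/(B\sigma^2)}K_{\pi,u}(u)\ge e^{-\delta s}K_{\pi,u}(u).
\]
The remaining transcripts contribute at most $0.01$ to $\sum_\pi K_{\pi,u}(u)$. Therefore
\[
\frac1{|\mathcal V|}\sum_{u\in\mathcal C}\sum_\pi\E K_{\pi,u}(u+\Delta)\ge e^{-2\delta s}\big(\mathbb P_0[u^*\in\mathcal L(\Pi,x)]-0.01\big).
\]
The left side is the probability that the list contains $u$ when $u$ is uniform on $\mathcal V$ and the null experiment is run with $u+\Delta$ in place of $u^*$. The list then depends on $u$ only through $u+\Delta$.

In each block, with probability at least $1/5$, the vector $u+\Delta$ has two nonzero entries, and each is equally likely to come from $u$. The blocks are independent, so any single guess of $u$ from $u+\Delta$ succeeds with probability at most $0.9^s\le e^{-5\delta s}$. The left side is thus at most $e^{-3\delta s}$. This gives the bound $0.01+e^{-\delta s}$ and proves~\eqref{eq:list}.

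\emph{Step 4: planting is not noticed.} With $\mathbb P_0$-probability at least $0.99$ we have $a_\Pi(x)\ge2^{-\ell}/100$, by~\eqref{eq:dens}. Call such a pair $(\pi,x)$ \emph{typical}, and fix one. The function $\phi_u=a_{\pi,u}(x,\cdot)/a_\pi(x)$ is the density of $\xi_u$, conditioned on Alice's side of the rectangle, with respect to $\mathcal N(0,\vartheta^2I)$. Relative entropy with respect to a product measure is superadditive, so
\[
\sum_u\E[\phi_u\ln\phi_u-\phi_u+1]\le\ln(1/a_\pi(x))\le\ell+5 .
\]
The integrand is nonnegative, and it exceeds $1/7$ where $\phi_u<1/2$. Let $\mathcal L(\pi,x)$ consist of those $u$ for which $\{\phi_u<1/2\}$ has Gaussian measure above $e^{-\delta s}$, and let it be empty for atypical pairs. Its size is at most $7(\ell+5)e^{\delta s}\le e^{2\delta s}$, by~\eqref{eq:small} and $s\ge C\ln\kappa$. So~\eqref{eq:list} applies.

Put $W=(\Pi,x,u^*)$. Under $\mathbb P_0$, the chain $\eta-z-W$ is Markov and $I(z;W)=I(z;\Pi\mid x,u^*)\le\ell$. By~(F3) and~\eqref{eq:small},
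\[
I(\eta;W)\le\frac{\sigma^2\ell}{4\vartheta^2}\le\frac s{4000}.
\]
Consider the event that $(\Pi,x)$ is typical, $u^*\notin\mathcal L(\Pi,x)$ and $\phi_{u^*}(\eta)<1/2$. If $\eta$ were independent of $W$, its probability would be at most $e^{-\delta s}$. By data processing for relative entropy, its $\mathbb P_0$-probability is at most $(I(\eta;W)+\ln2)/(\delta s)\le0.02$. Altogether,
\[
\mathbb P_0\big[a_{\Pi,u^*}(x,\eta)<a_\Pi(x)/2\big]\le0.05 .
\]
The experiment is symmetric in the two players, so the same bound holds for Bob.

The announced codeword is a list of size one, so it equals $u^*$ with $\mathbb P_0$-probability at most $0.02$. Hence, with $\mathbb P_0$-probability at least $0.88$, the announcement is wrong and both planted factors in~\eqref{eq:dens} are at least half of the null ones. The announcement is therefore wrong with $\mathbb P_1$-probability at least $0.88/4>0.11$. This contradiction refutes~\eqref{eq:small}. Since $s\ln B=o(s\vartheta\sqrt B)$, part~(b) follows.
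\end{proof}

\end{document}
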